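# A SHORT CONVERGENCE PROOF FOR A CLASS OF NEWTON-TYPE METHODS FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Kanzow and Kleinmichel for their line search Newton method, under the original assumptions: a continuously differentiable mapping and a fixed parameter in $(0,4)$. Accumulation points of the iterates are stationary, and an isolated accumulation point is their limit. If an accumulation point is an R-regular solution, the convergence is Q-superlinear, and it is Q-quadratic if the Jacobian is also locally Lipschitz continuous. The proof writes the NCP-function in terms of two unit vectors in the plane. It needs neither the theory of semismooth functions nor calculus rules for generalized Jacobians.

**Key Words:** Nonlinear complementarity problems, NCP-functions, Newton's method, Euler's identity, global convergence, quadratic convergence.

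## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

Kanzow and Kleinmichel [10] treat it by means of the function

$$\varphi(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4)\text{ fixed},$$

which is Fischer's function [9] when $\lambda=2$. They apply a Newton method to the equation $\Phi(x)=0$ and a line search to the merit function $\Psi$, where

$$\Phi_i(x):=\varphi(x_i,F_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$

Their main result, Theorem 4.2 of [10], describes the global and local convergence of this method.

The proof in [10] has several layers. Semismoothness of $\Phi$ is obtained from composition theorems. Nonsingularity of the generalized Jacobians is obtained from a gradient bound, Clarke's calculus [3], a separate analysis of signs and a characterization of $P$-matrices. Local uniqueness of R-regular solutions is then invoked, and the convergence analysis proper is referred to De Luca, Facchinei and Kanzow [5]. The other treatments known to us, such as [6] and [7, Chapter 9], also rest on semismoothness.

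Here we prove the full theorem from the definitions. We write $\varphi(a,b)=\|au+bv\|-a-b$ with unit vectors $u,v\in\mathbb R^2$. Each element of the generalized Jacobian then has the form $H=-A-BF'(x)$ with diagonal matrices $A,B$ whose signs are evident, and the same matrices satisfy

$$\Phi(x)=-Ax-BF(x).$$

This identity supplies both local ingredients. Subtracting $H(x-x^*)$ gives the Newton error at a solution $x^*$ explicitly, which replaces semismoothness. Letting $x\to x^*$ gives the zero pattern of $A$ and $B$, which yields nonsingularity on a whole neighbourhood in one step. The local statements then follow without the global ones and without local uniqueness.

Several ideas are borrowed. The vectors $u,v$ are a geometric form of completing the square under the root, a device used by Chen and Pan [2]. The identity above is Euler's relation for homogeneous functions, which appears in the proof of [10, Lemma 2.2] to handle the origin. The form of $H$ and the Schur complement elimination come from Facchinei and Soares [8] and from [10]. The basic Newton estimate is that of Kummer [11] and Qi and Sun [14], and the test of the unit step follows [5, 6, 8]. For the global statements we use a continuity argument in the manner of Zangwill [17] and the classical argument of Ostrowski [13], see also Moré and Sorensen [12]. Trapping the iterates near a solution is the idea of the capture theorem in [1]. Our contribution is the shorter route through these ideas; the theorem belongs to [10].

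Sections 2 and 3 deal with $\Phi$ and $\Psi$, respectively. Section 4 states the algorithm and proves the theorem, and Section 5 contains some closing remarks.

Regarding notation, all vector norms are Euclidean, $e_i$ is the $i$th coordinate vector, and index sets used as subscripts denote subvectors and submatrices. We call $F$ an $LC^1$ mapping if $F'$ is locally Lipschitz continuous.

## 2 The Equation Operator $\Phi$

Since $|\lambda/2-1|<1$, we can fix linearly independent unit vectors $u,v\in\mathbb R^2$ with $u^Tv=\lambda/2-1$. Then $\|au+bv\|^2=(a-b)^2+\lambda ab$, and in particular $\|u+v\|=\sqrt\lambda<2$. Hence

$$\Phi_i(x)=\|q_i(x)\|-x_i-F_i(x),\qquad\text{where}\quad q_i(x):=x_iu+F_i(x)v. \tag{1}$$

The maps $q_i$ are continuously differentiable, so $\Phi$ is locally Lipschitz continuous. We first confirm that $\Phi$ has the right zeros.

**Lemma 2.1** *For $a,b\in\mathbb R$ and $m:=\min\{a,b\}$, we have $|\varphi(a,b)+2m|\le\sqrt\lambda\,|m|$. In particular, $\Phi(x)=0$ if and only if $x$ solves NCP($F$).*

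**Proof.** The numbers $a-m$ and $b-m$ are nonnegative and one of them is zero, so $\|(a-m)u+(b-m)v\|=a+b-2m$. Thus

$$\varphi(a,b)+2m=\|au+bv\|-\|au+bv-m(u+v)\|,$$

and the triangle inequality gives the estimate. As $\sqrt\lambda<2$, it follows that $\varphi(a,b)=0$ exactly when $m=0$. □

Clarke's [3] *generalized Jacobian* $\partial\Phi(x)$ is the convex hull of all limits of Jacobians $\Phi'(y^k)$, where $y^k\to x$ and $\Phi$ is differentiable at each $y^k$. It is nonempty because $\Phi$ is continuously differentiable, with locally bounded Jacobian, on the dense set where no coordinate vanishes. The next lemma contains all that we need to know about it.

**Lemma 2.2** *For each $H\in\partial\Phi(x)$, there are vectors $w_1,\dots,w_n\in\mathbb R^2$ with*

$$\|w_i\|\le1,\qquad \|q_i(x)\|\,w_i=q_i(x) \tag{2}$$

*such that the diagonal matrices $A,B$ with entries $A_i:=1-w_i^Tu$ and $B_i:=1-w_i^Tv$ satisfy*

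$$H=-A-BF'(x), \tag{3}$$

$$\Phi(x)=-Ax-BF(x), \tag{4}$$

$$A_i,B_i\in[0,2],\qquad A_i+B_i\ge2-\sqrt\lambda>0. \tag{5}$$

**Proof.** If $q_i(y)=0$, then $\|q_i(y+te_i)\|=|t|\,\|u+F'(y)_{ii}\,v\|+o(t)$, and $u+F'(y)_{ii}\,v\neq0$. So $\Phi$ is not differentiable at $y$. At a point $y$ of differentiability, therefore, all $q_i(y)$ are nonzero, and the chain rule in (1) shows that (2) and (3) hold at $y$ with $H=\Phi'(y)$ and $w_i=q_i(y)/\|q_i(y)\|$.

Conditions (2) and (3) persist in the limit $y\to x$, along a subsequence on which the $w_i$ converge. At fixed $x$ they also persist under convex combinations, since (2) is convex and (3) is affine in the $w_i$. Hence they hold for every $H\in\partial\Phi(x)$.

By (2), $w_i^Tq_i(x)=\|q_i(x)\|$, which is (4). The Cauchy–Schwarz inequality, applied to $w_i$ and each of $u$, $v$ and $u+v$, gives (5). □

We now compute the error of the linearization at a solution.

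**Lemma 2.3** *Let $x^*$ solve NCP($F$). As $x\to x^*$, uniformly in $H\in\partial\Phi(x)$,*

$$\|H(x-x^*)-\Phi(x)\|=o(\|x-x^*\|).$$

*If $F$ is an $LC^1$ mapping, the right-hand side can be replaced by $O(\|x-x^*\|^2)$.*

**Proof.** Equations (3) and (4) give

$$H(x-x^*)-\Phi(x)=\big[Ax^*+BF(x^*)\big]-B\big[F(x^*)-F(x)-F'(x)(x^*-x)\big].$$

The matrix $B$ is bounded by (5). The last bracket is a Taylor remainder, of order $o(\|x-x^*\|)$ in general and $O(\|x-x^*\|^2)$ in the $LC^1$ case.

Write $q:=q_i(x)$ and $q^*:=q_i(x^*)$. Since $\Phi_i(x^*)=0$, the $i$th entry of the first bracket is $\eta:=\|q^*\|-w_i^Tq^*\ge0$. If $q^*=0$, then $\eta=0$. Otherwise $\|q\|$ stays away from zero as $x\to x^*$, and (2) gives

$$2\|q\|\,\eta=2\|q\|\,\|q^*\|-2q^Tq^*\le\|q-q^*\|^2=O(\|x-x^*\|^2).$$

In both cases $\eta=O(\|x-x^*\|^2)$. □

For the next result, let $x^*$ be a solution, put $M:=F'(x^*)$, and partition the indices into

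$$\alpha:=\{i\mid x_i^*>0\},\qquad \beta:=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \gamma:=\{i\mid F_i(x^*)>0\}.$$

The solution is *R-regular* (Robinson [15]) if $M_{\alpha\alpha}$ is nonsingular and

$$S:=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$$

is a *$P$-matrix*, meaning that each $y\ne0$ has an index $i$ with $y_i[Sy]_i>0$. Blocks with an empty index set are omitted.

**Lemma 2.4** *If $x^*$ is an R-regular solution, there is a $c>0$ such that $\|Hz\|\ge c\|z\|$ for all $x$ near $x^*$, all $H\in\partial\Phi(x)$ and all $z\in\mathbb R^n$.*

**Proof.** Otherwise there are $x^k\to x^*$, $H_k\in\partial\Phi(x^k)$ and unit vectors $z^k$ with $H_kz^k\to0$. Along a subsequence, $z^k$ tends to a unit vector $z$, and the diagonal matrices of Lemma 2.2 tend to matrices $A,B$ satisfying (5). Taking limits in (4) and (3), we get

$$Ax^*+BF(x^*)=0,\qquad Az+BMz=0 .$$

The first equation gives $A_i=0$ on $\alpha$ and $B_i=0$ on $\gamma$. Since $A_i$ and $B_i$ are nonnegative and never both zero, the second gives

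$$[Mz]_\alpha=0,\qquad z_\gamma=0,\qquad z_i[Mz]_i\le0\quad(i\in\beta).$$

Hence $z_\alpha=-M_{\alpha\alpha}^{-1}M_{\alpha\beta}z_\beta$ and $[Mz]_\beta=Sz_\beta$. The $P$-property forces $z_\beta=0$, so $z=0$, a contradiction. □

## 3 The Merit Function $\Psi$

The convergence theorem requires only one fact about $\Psi$.

**Lemma 3.1** *The function $\Psi$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for every $H\in\partial\Phi(x)$.*

**Proof.** The function $\frac12\varphi^2$ is smooth away from the origin and positively homogeneous of degree two. It is therefore continuously differentiable on $\mathbb R^2$, with zero gradient at the origin. This proves the first claim.

The gradient of $\frac12\Phi_i^2$ at $x$ is $\Phi_i(x)H^Te_i$. Indeed, if $q_i(x)\neq0$, then (2) determines $w_i$, and (3) says that $H^Te_i=\nabla\Phi_i(x)$. If $q_i(x)=0$, both vectors vanish. Summing over $i$ proves the formula. □

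Lemma 2.2 also gives a brief proof of the criterion in [10, Theorem 3.5] for a stationary point to be a solution. We include it for completeness, following the scheme of [8]; it is not used in Section 4. A matrix $M$ is a *$P_0$-matrix* if each $y\ne0$ has an index $i$ with $y_i\neq0$ and $y_i[My]_i\ge0$. This is equivalent to nonnegativity of all principal minors [4], so the class is closed under transposition.

**Proposition 3.2** *If $\nabla\Psi(x)=0$ and $F'(x)$ is a $P_0$-matrix, then $x$ solves NCP($F$).*

**Proof.** Take $A,B$ from Lemma 2.2 for some $H\in\partial\Phi(x)$. If $A_i=0$, then $w_i=u$, so (2) gives $F_i(x)=0\le x_i$ and thus $\Phi_i(x)=0$. Symmetrically, $B_i=0$ implies $\Phi_i(x)=0$. For $y:=B\Phi(x)$, stationarity reads $F'(x)^Ty=-A\Phi(x)$. Therefore

$$y_i[F'(x)^Ty]_i=-A_iB_i\Phi_i(x)^2<0\qquad\text{whenever } y_i\ne0 .$$

The $P_0$-property gives $y=0$, and hence $\Phi(x)=0$. □

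## 4 Algorithm and Convergence

The method below is Algorithm 4.1 of [10] with termination tolerance zero. We write $\tau$ for the backtracking factor.

**Algorithm 4.1**

**(S.0)** Fix $x^0\in\mathbb R^n$, $\rho>0$, $p>2$, $\tau\in(0,1)$ and $\sigma\in(0,1/2)$. Put $k:=0$.

**(S.1)** Stop if $\nabla\Psi(x^k)=0$.

**(S.2)** Pick any $H_k\in\partial\Phi(x^k)$ and look for a solution $d^k$ of $H_kd=-\Phi(x^k)$. Keep it if

$$\nabla\Psi(x^k)^Td^k\le-\rho\|d^k\|^p. \tag{6}$$

If there is no solution, or if (6) fails, use $d^k:=-\nabla\Psi(x^k)$.

**(S.3)** Let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ with

$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k. \tag{7}$$

**(S.4)** Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

Put $\delta_k:=-\nabla\Psi(x^k)^Td^k$. By Lemma 3.1, any solution $d$ of the Newton equation in (S.2) satisfies

$$-\nabla\Psi(x^k)^Td=\|\Phi(x^k)\|^2=2\Psi(x^k). \tag{8}$$

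Every iteration thus falls under one of the two cases

$$\delta_k=\|\Phi(x^k)\|^2\ge\rho\|d^k\|^p\qquad\text{or}\qquad\delta_k=\|\nabla\Psi(x^k)\|^2=\|d^k\|^2. \tag{9}$$

Unless the algorithm has stopped, $\delta_k>0$, and so $t_k$ exists. We can now state and prove Theorem 4.2 of [10].

**Theorem 4.2** *Let $F$ be continuously differentiable, let $\lambda\in(0,4)$, and suppose that Algorithm 4.1 produces an infinite sequence $\{x^k\}$ with an accumulation point $x^*$.*

*(a) Then $\nabla\Psi(x^*)=0$.*

*(b) If $x^*$ is isolated among the accumulation points, then $x^k\to x^*$.*

*(c) If $x^*$ is an R-regular solution of NCP($F$), then:*

- *(i) $x^k\to x^*$;*
- *(ii) $d^k$ is the solution of $H_kd=-\Phi(x^k)$ for all large $k$;*
- *(iii) $t_k=1$ for all large $k$;*
- *(iv) the convergence is Q-superlinear;*
- *(v) the convergence is Q-quadratic if $F$ is an $LC^1$ mapping.*

**Proof.** Summing (7) gives $\sigma\sum_k t_k\delta_k\le\Psi(x^0)$, so

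$$t_k\delta_k\to0. \tag{10}$$

(a) Take a subsequence along which $x^k\to x^*$. By (9), the directions $d^k$ are bounded along it. We may therefore assume that $d^k\to d$ and $\delta_k\to\delta:=-\nabla\Psi(x^*)^Td\geq 0$.

Suppose that $\delta>0$. Since $\sigma<1$, some fixed $t=\tau^\ell$ satisfies

$$\Psi(x^*+td)<\Psi(x^*)-\sigma t\delta .$$

By continuity, the same $t$ satisfies (7) for all large $k$ in the subsequence. Then $t_k\ge t$ for these $k$, contrary to (10). Thus $\delta=0$, and (9) shows that $\Phi(x^*)=0$ or $\nabla\Psi(x^*)=0$. By Lemma 3.1, the first alternative implies the second.

(b) Let $s^k:=x^{k+1}-x^k=t_kd^k$. From $t_k\le1$ and (9) we get

$$\min\{\rho\|s^k\|^p,\|s^k\|^2\}\le t_k\delta_k,$$

so $s^k\to0$ by (10). For any sufficiently small $r>0$, the compact shell $\{x\mid r\le\|x-x^*\|\le2r\}$ contains no accumulation point. From some index on, therefore, the iterates avoid the shell and $\|s^k\|<r$. Some later iterate satisfies $\|x^k-x^*\|<r$, and all its successors do too, because no step can cross the shell. Hence $x^k\to x^*$.

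(c) Consider a point $x\neq x^*$ near $x^*$ and any $H\in\partial\Phi(x)$. By Lemma 2.4, $d:=-H^{-1}\Phi(x)$ exists and $\|\Phi(x)\|\ge c\|d\|$. Lemmas 2.4 and 2.3 give, uniformly in $H$ as $x\to x^*$,

$$c\,\|x+d-x^*\|\le\|H(x-x^*)-\Phi(x)\|=o(\|x-x^*\|). \tag{11}$$

It follows that $\|d\|/\|x-x^*\|\to1$. Since $\Phi$ is locally Lipschitz continuous and vanishes at $x^*$, we also have

$$\|\Phi(x+d)\|=O(\|x+d-x^*\|)=o(\|d\|)=o(\|\Phi(x)\|).$$

As $p>2$ and $\sigma<1/2$, there is consequently a ball $U$ centred at $x^*$ such that, for all $x\in U\setminus\{x^*\}$ and all $H\in\partial\Phi(x)$,

$$\|\Phi(x)\|^2\ge c^2\|d\|^2\ge\rho\|d\|^p,\qquad \Psi(x+d)\le(1-2\sigma)\Psi(x),\qquad \|x+d-x^*\|\le\tfrac12\|x-x^*\|.$$

No iterate equals $x^*$, because the algorithm does not stop. Let $x^k\in U$. In view of (8), the first of these three estimates is (6), and the second is (7) with $t=1$. So the full Newton step is taken, and the third estimate shows that $x^{k+1}$ lies in $U$, at no more than half the previous distance from $x^*$.

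Some iterate lies in $U$, since $x^*$ is an accumulation point. Induction now proves (i)–(iii), and (11) is then statement (iv). If $F$ is an $LC^1$ mapping, Lemma 2.3 improves the right-hand side of (11) to $O(\|x-x^*\|^2)$, which is (v). □

As in [10], strict complementarity is not assumed, and $H_k$ may be any element of the generalized Jacobian. The proof of (c) also shows that, from every starting point in $U$, the method either reaches $x^*$ in finitely many steps or converges to it at the stated rate.

## 5 Concluding Remarks

The proof of Theorem 4.2 uses only elementary calculus and linear algebra. The two restrictions on $\lambda$ have a geometric meaning: $\lambda>0$ excludes $v=-u$, and $\lambda<4$ excludes $v=u$. The theorem concerns a fixed $\lambda$ and the monotone line search. Like the original, it does not cover the nonmonotone, variable-parameter implementation used for the experiments in [10].

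The same geometry shortens one more argument. Lemma 2.1 immediately gives

$$(2-\sqrt\lambda)\,|\min\{a,b\}|\le|\varphi(a,b)|\le(2+\sqrt\lambda)\,|\min\{a,b\}|,$$

and the two constants are attained at $a=b=1$ and $a=b=-1$, respectively. For $\lambda=2$ these are the inequalities of Tseng [16]. For general $\lambda$ they imply [10, Lemma 3.6], which is proved there by a case analysis and underlies that paper's results on level sets and error bounds.
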